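\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newcommand{\M}{\mathcal{M}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\De}{\Delta^{\mathcal{E}}}
\newcommand{\Nb}{\mathcal{N}}

\title{Curvature Against Clutter: Sharp Outlier Thresholds for the EmbedOR Metric}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
EmbedOR reweights a nearest neighbor graph by Ollivier-Ricci curvature so that shortest paths avoid spurious connections. Its guarantees allow spurious edges but no spurious points. We determine how many such points its metric can withstand. Take $N$ uniform samples from a closed smooth $d$-manifold in $\R^D$, and add $n$ outliers drawn uniformly from a surrounding ball, where $\log N\ll n\le N^{O(1)}$. For the $\epsilon$-radius graph with $\epsilon$ small and fixed, the threshold is $n\asymp N^{2/(d+2)}$. For the $k$-nearest neighbor graph with $\log N\ll k\ll n\ll k(N/k)^{D/d}$, it is $n\asymp k(N/k^3)^{D/(2d)}$. Below these thresholds, a logarithmic repulsion exponent makes the metric separate the components of the manifold and approximate geodesic distance. Above them, for every exponent, the rescaled metric on the manifold samples is asymptotically within a factor two of Euclidean distance, and it converges to Euclidean distance when the exponent grows. In particular, for $\log N\ll k=N^{o(1)}$, the $k$-nearest neighbor version tolerates a fixed proportion of outliers if and only if $D>2d$.
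\end{abstract}

\section{Introduction}
A few wrong edges in a nearest neighbor graph can ruin its shortest-path metric. Saidi, Hickok, Rieck and Blumberg \cite{embedor} address this with EmbedOR, which makes edges of negative Ollivier-Ricci curvature (ORC) expensive. They prove that the resulting metric stays bounded on each component of the data manifold, while a repulsion exponent $p$ pushes different components arbitrarily far apart. These two facts let them apply the visualization theorem for tSNE of Arora, Hu and Kothari \cite{ahk}.

Their noise model keeps all $N$ points on the manifold. Randomly marked vertices each draw up to order $N^\beta$ extra edges, and every $\beta<1$ is allowed. They list the absence of off-manifold points as a limitation. They also prove their theorems for $\epsilon$-radius graphs, but run their experiments on $k$-nearest neighbor ($k$-NN) graphs. We ask how far the guarantees extend when the extra neighbors are outlying \emph{points}, and whether the choice of graph matters.

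We answer both questions for uniformly distributed outliers, known as clutter. When the clutter is sparse, every path that escapes from the manifold must cross a negatively curved edge. At a threshold that we locate, atypically placed outliers begin to form \emph{ladders}: short, positively curved paths from the manifold into the clutter. Short edges inside the clutter are positively curved too, so shortest paths then run straight through the ambient space.

The ladders look different in the two graphs. In the $\epsilon$-radius graph they consist of outliers whose $\epsilon$-balls barely touch the manifold. In the $k$-NN graph each nearby outlier attaches to a small patch of the manifold. One such outlier never forms a ladder, but two with the same patch can. The threshold is therefore that of a birthday problem.

\subsection{Contributions}
The following hold for every closed smooth $d$-manifold in $\R^D$, under the assumptions of Section~\ref{sec:setting}.
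\begin{enumerate}
\item For small fixed $\epsilon$, the metric tolerates $o(N^{2/(d+2)})$ outliers, and beyond this order it fails for every $p$ (Theorem~\ref{thm:eps}). So when the extra neighbors are outliers, the range $\beta<1$ shrinks to $\beta<2/(d+2)$.
\item For $k\gg\log N$, the transition occurs when order $\sqrt{N/k}$ outliers are attached to the manifold (Theorem~\ref{thm:knn}). For a fixed proportion of outliers and $k=N^{o(1)}$, this gives the criterion $D>2d$ (Corollary~\ref{cor}).
\item In the $k$-NN graph, moving the curvature cutoff from $0$ to any fixed level below $1$ still leaves a breakdown at a power of $N/k$ smaller than one (Theorem~\ref{thm:any}).
\end{enumerate}

\subsection{Related Work}
The closest results are those of \cite{embedor} and its predecessor ORC-ManL \cite{orcmanl}. The latter allows points in a tube around the manifold thinner than the connection radius, and shows that shortcut edges are negatively curved as the tube shrinks. Neither model has points filling the space between clusters. Later algorithms use curvature in similar ways \cite{jorc,sobolev}. Consistency theorems for ORC \cite{hoorn,gtw} concern samples from the manifold itself. We know of no earlier clutter threshold for a curvature-weighted metric.

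Clutter is a standard noise model for clustering and manifold estimation \cite{arias,bala,aamari}. Little, Maggioni and Murphy \cite{lmm} show that longest-leg path distances, with denoising, tolerate nearly $N^{D/d}$ outliers. Our thresholds are polynomially smaller. Ladders are a curvature analogue of chaining in single linkage \cite{hartigan}. In the proofs, the approximation of curves by graph paths follows \cite{bernstein,embedor}, and bounding ORC by leaving shared mass in place follows \cite{jostliu}.

\section{Preliminaries}
\subsection{Differential Geometry}
Let $\M\subset\R^D$ be a compact smooth manifold without boundary, of dimension $1\le d<D$. It may be disconnected. Write $d_\M$ for geodesic distance and $\tau>0$ for the reach. The \emph{height} of a point $z$ is $H(z)=\operatorname{dist}(z,\M)$. If $H(z)<\tau$, then $z$ has a unique nearest point $\pi(z)\in\M$, and $z=\pi(z)+H(z)\nu$ for a unit normal $\nu$.

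We use three facts from \cite[\S4]{federer}. On $\{H\le\delta\tau\}$, the map $\pi$ stretches lengths by at most $1/(1-\delta)$. The open ball of radius $\tau$ about $\pi(z)+\tau\nu$ misses $\M$. Finally,
\begin{equation}\label{eq:reach}
\Big|\,\|x-z\|^2-H(z)^2-\|x-\pi(z)\|^2\Big|\le\frac{H(z)}{\tau}\|x-\pi(z)\|^2\qquad(x\in\M).
\end{equation}

\subsection{Nearest Neighbor Graphs}
The $\epsilon$-radius graph joins points at distance at most $\epsilon$. The $k$-NN graph joins two points when at least one is among the $k$ nearest to the other. We write $\Nb(x)$ for the set of neighbors of $x$ and $d_G$ for hop distance. The \emph{length} of a path always means its Euclidean length.

\subsection{Ollivier-Ricci Curvature}
We use the version of ORC \cite{ollivier} adopted in \cite{embedor}. For an edge $(x,y)$, let $\mu_x$ and $\mu_y$ be uniform on $\Nb(x)\setminus\{y\}$ and $\Nb(y)\setminus\{x\}$. Let $W(x,y)$ be their $1$-Wasserstein distance with respect to $d_G$, and put $\kappa(x,y)=1-W(x,y)$. Any neighbor of $x$ is within three hops of any neighbor of $y$. Hence $W(x,y)$ is at most three times the total variation distance between $\mu_x$ and $\mu_y$.

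\subsection{The EmbedOR Metric}
For $p>0$, give the edge $(x,y)$ the weight $\frac17\|x-y\|\,\En(\kappa(x,y);p)$, where
\[\En(\kappa;p)=1+\Big(1-\frac{\log(1+\kappa/2)}{\log(3/2)}\Big)^p .\]
The EmbedOR metric $\De$ is the resulting shortest-path distance. We always have $\En\ge1$. For each $c\in(0,1)$ there is $\vartheta<1$ such that
\begin{equation}\label{eq:energy}
\En\le2\ \text{ if }\kappa\ge0,\qquad \En\le1+\vartheta^p\ \text{ if }\kappa\ge c,\qquad \En\ge(1+c)^p\ \text{ if }\kappa\le-c .
\end{equation}

\section{Model and Theoretical Results}
\subsection{Setting and assumptions}\label{sec:setting}
Fix $\M$, and fix a ball $\Omega$ whose interior contains $\{H\le\tau\}$. The data are $N$ \emph{inliers}, uniform on $\M$, and $n\le N^{O(1)}$ \emph{outliers}, uniform on $\Omega$, all independent. The graph is built on all $N+n$ points. Limits are taken as $N\to\infty$. We write $A\ll B$ for $A/B\to0$, and ``w.h.p.'' for ``with probability tending to one''. We consider two regimes.
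\begin{itemize}
\item[(E)] The $\epsilon$-radius graph, with $n\gg\log N$ and $\epsilon\le\epsilon_0$ fixed. Here $\epsilon_0\le\tau/4$ is a positive constant depending only on $\tau$ and $D$.
\item[(K)] The $k$-NN graph, with $\log N\ll k\ll m\ll N$, where $m=k(n/k)^{d/D}$.
\end{itemize}
Up to constants, $m$ counts the outliers adjacent to an inlier. The condition $k\ll m$ just says $k\ll n$. The condition $m\ll N$ says that inliers have much smaller $k$-NN radii than typical outliers.

\begin{defn}
The metric is \emph{intrinsic with distortion $\delta$} if there is a constant $C$ such that w.h.p., for all $p\ge C\log N$ and all inliers $a,b$,
\begin{align*}
(1-\delta)\,d_\M(a,b)\le7\De(a,b)&\le d_\M(a,b)+o(1)&&\text{if $a,b$ lie in the same component of $\M$},\\
\De(a,b)&\ge N&&\text{otherwise.}
\end{align*}
It is \emph{ambient} if there is a constant $\vartheta<1$ such that w.h.p., for all $p>0$ and all inliers $a,b$,
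\[\|a-b\|\le7\De(a,b)\le(1+\vartheta^p)\|a-b\|+o(1).\]
The $o(1)$ terms are uniform in $a$, $b$ and $p$.
\end{defn}
The first property is the counterpart of the intra-cluster and inter-cluster bounds of \cite{embedor}, whose tSNE theorem also takes $p$ at least of order $\log N$. The second says that such a choice of $p$ returns the Euclidean metric.

\subsection{The thresholds}
\begin{thm}[$\epsilon$-radius graphs]\label{thm:eps}
Assume \textup{(E)}.
\begin{enumerate}
\item[(a)] If $n\ll N^{2/(d+2)}$, the metric is intrinsic with distortion $2\epsilon/\tau$.
\item[(b)] If $n\gg N^{2/(d+2)}$, the metric is ambient.
\end{enumerate}
\end{thm}
To see where the exponent comes from, note that an outlier of height $\epsilon-s$ has about $Ns^{d/2}$ inlier neighbors and about $n$ outlier neighbors. A positively curved path must pass gradually from the first kind of neighbor to the second. It therefore needs outliers with $s\asymp(n/N)^{2/d}$, and these appear when $n\asymp N^{2/(d+2)}$.

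\begin{thm}[$k$-NN graphs]\label{thm:knn}
Assume \textup{(K)}.
\begin{enumerate}
\item[(a)] If $m\ll\sqrt{N/k}$, the metric is intrinsic with distortion $o(1)$.
\item[(b)] If $m\gg\sqrt{N/k}$, the metric is ambient.
\end{enumerate}
Equivalently, the threshold is $n\asymp k(N/k^3)^{D/(2d)}$.
\end{thm}
This threshold decreases with $k$, so adding neighbors makes the metric less robust.

\begin{cor}[A fixed proportion of outliers]\label{cor}
Let $n\asymp N$ and $\log N\ll k=N^{o(1)}$. The metric of the $k$-NN graph is intrinsic with distortion $o(1)$ if $D>2d$, and ambient if $D\le2d$. For fixed $\epsilon\le\epsilon_0$, the metric of the $\epsilon$-radius graph is ambient in all dimensions.
\end{cor}
\begin{proof}
Regime (K) applies, and $m^2k/N\asymp N^{2d/D-1}k^{3-2d/D}$. The last claim is Theorem~\ref{thm:eps}(b).
\end{proof}

One could try to block ladders with an energy that also penalizes mildly positive curvature. Our last result limits what this can achieve.

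\begin{thm}[Other energies]\label{thm:any}
Assume \textup{(K)}. For every $\eta\in(0,1)$ there is an integer $J=J(\eta,d,D)$ with the following property. If $m\gg(N/k)^{1-1/J}$, then w.h.p.\ all inliers $a,b$ are joined by a path of length $\|a-b\|+o(1)$ whose edges have curvature at least $1-\eta$.
\end{thm}
The three theorems are proved in Appendix~\ref{app}.

\subsection{A note on scope}
The failures belong to the metric, not to the statistical problem. Throughout regime (K), thresholding the distance to the $k$-th neighbor keeps every inlier and removes every outlier outside a vanishing tube (see \eqref{eq:radii}).

The results do not contradict \cite{embedor}, whose noise model is different. They concern distances between inliers, and we make no claim about the output of a particular embedding optimizer. We do not treat bounded $k$, shrinking $\epsilon$, or $n$ within a constant factor of a threshold.

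\section{Examples}
The table lists the threshold for $n$ on some standard test shapes.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & $(d,D)$ & $\epsilon$-radius graph & $k$-NN graph\\
\midrule
Concentric circles & $(1,2)$ & $N^{2/3}$ & $Nk^{-2}$\\
Linked circles & $(1,3)$ & $N^{2/3}$ & $N^{3/2}k^{-7/2}$\\
Linked tori & $(2,3)$ & $N^{1/2}$ & $N^{3/4}k^{-5/4}$\\
\bottomrule
\end{tabular}
\end{center}
Consider concentric circles of radii $1$ and $1.1$, with $n$ above the threshold. Every inlier $a$ has an inlier $b$ on the other circle with $7\De(a,b)\le0.2+o(1)$. Fewer than a tenth of the inliers on its own circle are that close to $a$. The hypothesis of \cite{ahk} requires a majority of each cluster to be closer to each of its points than any other cluster is. It therefore fails for every $p$, even if the outliers are discarded after the metric is computed.

\section{Conclusion}
The separation guarantee for the EmbedOR metric extends to polynomially many uniform outliers. In regimes (E) and (K) we have found the exact order at which it stops, and beyond that order the metric reverts to Euclidean distance. The two usual graph constructions have different thresholds, so robustness results for one need not transfer to the other. The case of bounded $k$ remains open.

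\appendix
\section{Theoretical Results and Proofs}\label{app}
Section~\ref{sec:theorems} states the lemmata and derives the theorems from them. Section~\ref{sec:lemmata} proves the lemmata.

\subsection{Conventions}
\textbf{Counting.} Balls, and intersections and differences of two balls, form a class of finite VC dimension. The relative deviation inequalities \cite[Theorem~5.1]{bbl} therefore give the following w.h.p. In every such set, the number of inliers differs from its mean $\lambda$ by $O(\sqrt{\lambda\log N}+\log N)$, and likewise for outliers. We work on this event throughout. To prove that an $o(1)$ estimate is uniform, it suffices to prove it along an arbitrary sequence of samples and vertices, passing to subsequences as needed.

In regime (K), let $\omega_j$ be the volume of the unit $j$-ball, and define radii $r$ and $R$ by
\[N\omega_dr^d/\operatorname{Vol}(\M)=k=n\omega_DR^D/\operatorname{Vol}(\Omega).\]
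Then $r\ll R\to0$ and $nR^{D-d}\asymp m$. Give each point mass $1/k$. Magnified by $1/R$ about any centers bounded away from $\partial\Omega$, the outliers converge vaguely to Lebesgue measure divided by $\omega_D$. Magnified by $1/r$ about any centers on $\M$, the inliers converge to Lebesgue measure on the tangent space divided by $\omega_d$. Both claims follow from the counts in balls. We write $|\cdot|$ for these normalized volumes.

\textbf{Following a curve.} Every point of $\Omega$ is within $\sigma=O((\log N/n)^{1/D})$ of an outlier. Given a curve of bounded length, cut it into arcs of length $\rho$ and one shorter arc, where $\sigma\ll\rho\ll1$. Replace each cut point by its nearest outlier. This increases the length by at most $o(1)$. The steps have length $o(1)$, and in regime (K) we can make them $o(R)$. In the same way, a curve on $\M$ can be followed by inliers, with steps $o(r)$ in regime (K).

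\subsection{Theorems}\label{sec:theorems}
We use one criterion for each phase.

\begin{lemma}[Confinement]\label{lem:confine}
Let $c\in(0,1)$ be constant and $\delta\le1/2$. Suppose that w.h.p.\ both of the following hold.
\begin{enumerate}
\item[(i)] Every path from an inlier with all curvatures above $-c$ stays, as a polygonal curve, in $\{H\le\delta\tau\}$.
\item[(ii)] Inliers $a,b$ in the same component are joined by a path of length at most $d_\M(a,b)+o(1)$ with all curvatures at least $c$.
\end{enumerate}
Then the metric is intrinsic with distortion $\delta$.
\end{lemma}

For $w\in\Omega$, let $[w]$ denote the nearest outlier.

\begin{lemma}[Gluing]\label{lem:glue}
Let $\Sigma$ be either $\M$ or the hypersurface $\{H=\epsilon\}$. Let $\Lambda$ be a random metric on the vertices, possibly taking the value $\infty$. Suppose that each of the following holds w.h.p., for every fixed choice of the objects in it and every small enough fixed $t>0$.
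\begin{enumerate}
\item[(G1)] If a segment from $w$ to $w'$ lies in $\operatorname{int}\Omega\setminus\Sigma$, then $\Lambda([w],[w'])\le\|w-w'\|+o(1)$.
\item[(G2)] If $\Sigma$ is a hypersurface with unit normal $\nu$ at $w$, then $\Lambda([w-t\nu],[w+t\nu])=O(t)$.
\item[(G3)] If $\nu$ is a unit normal to $\M$ at $x$, then $\Lambda(a,[x+t\nu])=O(t)$ for all inliers $a$ within $t$ of $x$.
\end{enumerate}
Here the implied constants and the allowed range of $t$ do not depend on the points or normals. Then w.h.p.\ $\Lambda(a,b)\le\|a-b\|+o(1)$ for all inliers $a,b$.
\end{lemma}

For $c\in(0,1)$, let $\Lambda_c$ be the least length of a path with nonnegative curvatures, where edges of curvature below $c$ are counted twice. By \eqref{eq:energy},
\[\|a-b\|\le7\De(a,b)\le(1+\vartheta^p)\Lambda_c(a,b).\]
So the metric is ambient as soon as some $\Lambda_c$ satisfies (G1)--(G3).

\subsubsection{Theorem \ref{thm:eps}}
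Call $s(z)=\epsilon-H(z)$ the \emph{depth} of $z$, and call $\M\cap B(z,\epsilon)$ its \emph{cap}.

\begin{lemma}[Caps and short edges]\label{lem:caps}
Assume \textup{(E)}.
\begin{enumerate}
\item[(i)] If $s=s(z)>0$, the cap lies in $B(\pi(z),2\sqrt{\epsilon s})$ and has volume $\asymp s^{d/2}$. As $s\to0$, its volume is $(A(z)+o(1))s^{d/2}$ uniformly, where $A$ is positive and continuous on $\{H\le\epsilon\}$.
\item[(ii)] Fix $s_0>0$. If two vertices at distance $o(1)$ both have depth at least $s_0$, or both have negative depth, then they span an edge of curvature $1-o(1)$.
\end{enumerate}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:eps}(a)]
The assumption lets us choose $s_N$ with $(n/N)^{2/d}\ll s_N\ll1/n$. W.h.p.\ no outlier has depth in $[0,s_N]$. By Lemma~\ref{lem:caps}(i), every vertex of height at most $\epsilon$ then has $\gg n$ inlier neighbors.

Consider an edge $(z,z')$ with $H(z)\le\epsilon<H(z')$, so that $H(z')\le2\epsilon$. The function $\phi=\min\{2,d_G(\cdot,\text{inliers})\}$ is $1$-Lipschitz, and its $\mu_z$-mean is $o(1)$. All neighbors of $z'$ are outliers, so they have $\phi\ge1$.

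Let $\nu$ be the normal direction of $z'$, and let $B'$ be the ball of radius $\tau-H(z')$ about $\pi(z')+\tau\nu$. All its points have height above $\epsilon$, so its vertices have $\phi=2$. Since $z'\in\partial B'$, the ball $B'$ contains at least $2/5$ of $B(z',\epsilon)$ when $\epsilon_0/\tau$ is small in terms of $D$. Thus $W(z,z')\ge7/5-o(1)$, and $\kappa(z,z')\le-1/3$.

A path from an inlier that avoids such edges stays in $\{H\le2\epsilon\}$. Following geodesics by inliers gives paths of curvature $1-o(1)$, by Lemma~\ref{lem:caps}(ii). Lemma~\ref{lem:confine} now applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:eps}(b)]
Take $\Sigma=\{H=\epsilon\}$ and $\Lambda=\Lambda_{1/2}$. Conditions (G1) and (G3) follow from Lemma~\ref{lem:caps}(ii) by following segments. For (G2), fix $w\in\Sigma$ with outward normal $\nu$, and fix a small $t$.

\emph{The ladder.} Let $\lambda=1.1^{1/d}$ and $t_j=t\lambda^{-j}$. Let $J\ge0$ be least with $Nt_J^{d/2}\le tn$. Then $t_J\ge\min\{t,(tn/N)^{2/d}/\lambda\}$, so $nt_J\to\infty$.

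For $0\le j\le J$, let $Q_j$ be the set of points with depth in $(t_{j+1},t_j]$ whose nearest point on $\Sigma$ is within $\rho_j=t\lambda^{-(J-j)/D}$ of $w$. Its volume is at least a constant times
\[t_j\rho_j^{D-1}=t^{D-1}\,t_J\,\lambda^{(J-j)/D}.\]
The probability that some $Q_j$ has no outlier is thus at most $\sum_{i\ge0}\exp(-c\,t^{D-1}nt_J\lambda^{i/D})\to0$. Choose outliers $z_j\in Q_j$, and put $z_{J+1}=[w+t\nu]$. The sequences $t_j$ and $\rho_j$ are geometric, so the path $z_0,\dots,z_{J+1}$ has length $O(t)$. Also $z_0$ has depth at least $t/\lambda$, so $\Lambda([w-t\nu],z_0)=O(t)$ by Lemma~\ref{lem:caps}(ii).

\emph{Its curvature.} Every $z_j$ has $(1+o(1))n_0$ outlier neighbors, where $n_0=n\omega_D\epsilon^D/\operatorname{Vol}(\Omega)$. Consecutive vertices share a fraction $1-O(t)$ of them.

For $j\le J$, the expected number of inliers in the cap of $z_j$ is at least of order $\min\{N,n\}\gg\log N$. Consecutive depths differ by a factor at most $\lambda^2$. For small $t$, Lemma~\ref{lem:caps}(i) then shows that consecutive inlier counts differ by a factor at most $1.15$. Moreover, $z_J$ has $O(tn)$ inlier neighbors and $z_{J+1}$ has none.

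On any edge of the ladder, let $\theta\le\theta'$ be the masses that the two measures give to outliers. We have shown that $\theta'\le1.2\,\theta$, and that outlier mass $0.9\,\theta$ can stay in place. All the caps lie within $O(\sqrt t)$ of $\pi(w)$, so their inliers are pairwise adjacent. Hence inlier mass $1-\theta'$ can move at cost at most $1$. Moving the rest at cost $3$ gives
\[W\le1-\theta'+3(\theta'-0.9\,\theta)\le1-0.3\,\theta<1 .\]
This proves (G2).
\end{proof}

\subsubsection{Theorems \ref{thm:knn} and \ref{thm:any}}
For an outlier $z$, put $h(z)=\min\{1,H(z)/R\}$. Its neighborhood has a limiting shape that depends only on $h$. Use coordinates $v=(\xi,y,\zeta)\in\R^d\times\R\times\R^{D-d-1}$, where $\xi$ is tangential and the \emph{vertical} coordinate $y$ points from $\pi(z)$ to $z$. For $0<h\le1$, let $e_h=(0,h,0)$ and
\begin{align}
U_h&=\big\{v:\|v-e_h\|\le\min\{1,\max\{h,\|(y,\zeta)\|\}\}\big\}\notag\\
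&=B(e_h,h)\cup\Big(B(e_h,1)\cap\Big\{y\ge\frac{\|\xi\|^2+h^2}{2h}\Big\}\Big).\label{eq:U}
\end{align}
The sets $U_h-e_h$ increase with $h$. Define the following functions of $h$:
\[q=h^D,\qquad g=|U_h|,\qquad T=1-q+g,\qquad f=(1-q)/T .\]
They are continuous, and $g\to0$ as $h\to0$. We have $q\le g\le1$ and $1\le T\le2$. The function $g$ is nondecreasing, and $f$ decreases from $1$ to $0$. Let $P_h\subset\R^d$ be the centered ball with $|P_h|=1-q$.

\begin{lemma}[Neighborhoods]\label{lem:nbhd}
Assume \textup{(K)}. The following hold uniformly over vertices bounded away from $\partial\Omega$.
\begin{enumerate}
\item[(i)] An inlier has $o(k)$ outlier neighbors. Its inlier neighbors are those within distance $(1+o(1))r$.
\item[(ii)] An outlier of height above $2R$ has no inlier neighbors. For any other outlier $z$, the inlier neighbors are those within $((1-q)^{1/d}+o(1))r$ of $\pi(z)$.
\item[(iii)] Outliers $z,z'$ are adjacent when they are within distance $(\max\{h(z),h(z')\}+o(1))R$.
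\end{enumerate}
In each case, adjacency holds below and fails above two radii of the stated form.
\end{lemma}

So an outlier has degree $(T+o(1))k$, and a fraction $f+o(1)$ of its neighbors are inliers. If its height is $(h+o(1))R$ with $0<h\le1$, its magnified neighborhood measure converges to density $1/T$ on the disjoint union $P_h\sqcup U_h$. The total variation bound gives two estimates for short edges, the second for any fixed $h_*\in(0,1]$:
\begin{align}
W&=o(1)&&\text{for inliers at distance }o(r),\label{eq:shortin}\\
W&\le3f(h_*)+o(1)&&\text{for outliers at distance $o(R)$ with }h\ge h_*-o(1).\label{eq:shortout}
\end{align}

\begin{proof}[Proof of Theorem~\ref{thm:knn}(a)]
The expected number of pairs of outliers with heights at most $2R$ and projections within $10r$ is $O(m^2r^d)=O(m^2k/N)$. So w.h.p.\ there is no such pair. Let $x,z,z'$ be a path in which $x$ is an inlier and $z,z'$ are outliers. We claim that
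\begin{equation}\label{eq:barrier}
\kappa(x,z)+\kappa(z,z')\le-\tfrac12\,8^{-D}+o(1).
\end{equation}

Let $S$ be the set of inliers within $5r$ of $\pi(z)$. By Lemma~\ref{lem:nbhd}(ii), $z$ is the only outlier adjacent to $S$. Take $u\in\Nb(x)\setminus\{z\}$. Every vertex within one hop of $u$ lies in $S\cup\{z\}$. A second hop can leave this set only through $z$. On the other hand, $\Nb(z')\setminus\{z\}$ is disjoint from $S\cup\{z\}$. So for $v\in\Nb(z')\setminus\{z\}$ we have $d_G(u,v)\ge2$, with equality only if both $u$ and $v$ are adjacent to $z$.

Including or excluding endpoints changes the measures by $O(1/k)$. The triangle inequality for Wasserstein distance therefore gives
\[W(x,z)+W(z,z')\ge3-\min\{\mu_x(\Nb(z)),\mu_{z'}(\Nb(z))\}-o(1).\]
There are three cases.
\begin{itemize}
\item If $h(z)\ge1/4$, then $\mu_x(\Nb(z))\le1-4^{-D}+o(1)$.
\item If $h(z')\le3/4$, then $z'$ has at least $k/4$ inlier neighbors, none of them in $\Nb(z)$.
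\item Otherwise $\|z-z'\|\ge R/2$, so $B(z',3R/4)\setminus B(z,R)$ contains an open ball of radius $R/8$. Then $z'$ has at least $(8^{-D}-o(1))k$ neighbors outside $\Nb(z)$.
\end{itemize}
Since $z'$ has degree at most $(2+o(1))k$, each case gives \eqref{eq:barrier}.

Put $c=8^{-D}/5$. A path from an inlier with all curvatures above $-c$ never visits two outliers in succession. It therefore stays at height $O(R)$. Now apply \eqref{eq:shortin} and Lemma~\ref{lem:confine}.
\end{proof}

For the converse, fix $0<h_1<\dots<h_J\le1$. A \emph{ladder} with these heights consists of outliers $z_1,\dots,z_J$ of heights $(h_i+o(1))R$, whose projections agree up to $o(r)$ and whose normal directions agree up to $o(1)$.

\begin{lemma}[Ladders occur]\label{lem:occur}
Assume \textup{(K)} and $m\gg(N/k)^{1-1/J}$. Fix the heights, a unit normal $\nu$ at $x\in\M$, and $t>0$. W.h.p.\ there is a ladder with projections within $t$ of $x$ and normal directions within $t$ of $\nu$.
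\end{lemma}

From now on a subscript $i$ denotes evaluation at $h_i$. Let $c_D=\omega_{D-1}/\omega_D$. For $0<h_1\le h_2\le1$, define
\begin{gather*}
\alpha=1-q_2,\qquad\iota=\min\big\{g_1,\ c_D(h_2-h_1),\ 2|U_1\setminus U_2|\big\},\\
\Phi(h_1,h_2)=1+2f_1-\frac{\alpha}{T_1}-\frac{2\alpha+g_1-\iota}{T_2}+2g_1\Big(\frac1{T_1}-\frac1{T_2}\Big)_+ .
\end{gather*}
The function $\Phi$ is continuous and vanishes when $h_1=h_2$.

\begin{lemma}[Transport along a ladder]\label{lem:rung}
Assume \textup{(K)}. Let $z_1,z_2$ be a ladder, and let $x$ be the inlier nearest to $\pi(z_1)$. Then $(x,z_1)$ and $(z_1,z_2)$ are edges, and
\[W(x,z_1)\le2(1-f_1)+q_1+o(1),\qquad W(z_1,z_2)\le\Phi(h_1,h_2)+o(1).\]
If $h_2=1$, it suffices that the projections agree up to $o(R)$.
\end{lemma}

The next lemma is what makes the birthday bound sharp in every dimension.

\begin{lemma}[Two outliers suffice]\label{lem:two}
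For all $1\le d<D$ there are $0<h_1<h_2<1$ such that
\[2(1-f_1)+q_1<1,\qquad\Phi(h_1,h_2)<1,\qquad\min\{3f_2,\Phi(h_2,1)\}<1 .\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:knn}(b)]
Take $\Sigma=\M$ and $\Lambda=\Lambda_c$, with $c$ smaller than the slack in all three inequalities of Lemma~\ref{lem:two}. Condition (G1) follows from \eqref{eq:shortout} with $h_*=1$.

For (G3), Lemma~\ref{lem:occur} with $J=2$ gives a ladder near $(x,\nu)$ with the heights of Lemma~\ref{lem:two}. Starting at $a$, follow a geodesic to the inlier nearest to $\pi(z_1)$, and step to $z_1$ and then $z_2$. If $3f_2\ge1$, step next to an outlier within $o(R)$ of the point at height $R$ on the normal ray through $z_2$. In either case we have reached a level $h_*$ with $3f(h_*)<1$. Follow the normal ray to height $t$, and then follow a curve of length $O(t)$ in $\{H=t\}$ to $x+t\nu$.

This path has length $O(t)$. By \eqref{eq:shortin}, \eqref{eq:shortout} and Lemma~\ref{lem:rung}, its curvatures are at least $c$. This proves (G3). Applying (G3) to $\nu$ and $-\nu$ gives (G2).
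\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:any}]
Choose $h_1$ so small that $2(1-f_1)+q_1<\eta$. By uniform continuity of $\Phi$, there are $h_1<\dots<h_J=1$ with $\Phi(h_i,h_{i+1})<\eta$ for all $i$. Repeat the preceding proof with this ladder, letting $\Lambda$ be the least length of a path with all curvatures at least $1-\eta$.
\end{proof}

\subsection{Lemmata}\label{sec:lemmata}

\begin{proof}[Proof of Lemma~\ref{lem:confine}]
Two given data points are within distance $t$ with probability $O(t)$. So w.h.p.\ all edges have length at least $(N+n)^{-3}$. By \eqref{eq:energy}, an edge of curvature at most $-c$ then has weight at least $N$ when $p\ge C\log N$ and $C$ is large.

A path from $a$ to $b$ with no such edge projects under $\pi$ to a curve on $\M$. Hence $a$ and $b$ lie in one component, and the path has length at least $(1-\delta)d_\M(a,b)$. This proves both lower bounds. The upper bound follows from (ii) and \eqref{eq:energy}.
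\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:glue}]
Fix $w,w'\in\operatorname{int}\Omega\setminus\Sigma$. By Sard's theorem, the segment between them has arbitrarily small translates that are transversal to $\Sigma$. Such a translate misses $\Sigma$ if the codimension exceeds one. Otherwise it crosses $\Sigma$ finitely often. At each crossing, make a detour of length $O(t)$ and use (G2). Use (G1) on the remaining segments, including those that join $w$ and $w'$ to the translate. Letting first $t$ and then the translation tend to zero shows that w.h.p.\ $\Lambda([w],[w'])\le\|w-w'\|+o(1)$.

Now take a finite $t$-net $\{x_i\}$ of $\M$, with unit normals $\nu_i$. Apply this bound to all pairs of points $x_i+t\nu_i$, and apply (G3) at each $x_i$. W.h.p.\ $\Lambda(a,b)\le\|a-b\|+O(t)$ for all inliers $a,b$. Since $t$ is arbitrary, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:caps}]
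(i) We have $\epsilon^2-H(z)^2=s(2\epsilon-s)$. By \eqref{eq:reach}, the cap lies between the intersections of $\M$ with the balls of radii $\sqrt{\epsilon s/2}$ and $2\sqrt{\epsilon s}$ about $\pi(z)$. The same inequality shows that $x\mapsto\|x-z\|^2$ has a uniformly nondegenerate minimum on $\M$ at $\pi(z)$. Its Hessian depends continuously on $z$. By Taylor's theorem, the cap is asymptotic to the corresponding ellipsoid, which gives the volume formula.

(ii) If $H(z)<\epsilon<\tau$, the sphere $\partial B(z,\epsilon)$ meets $\M$ transversally, and so in a null set. Hence the indicator of the cap is a continuous function of $z$ with values in $L^1(\M)$. It is uniformly continuous on $\{s\ge s_0\}$, where the cap volumes are bounded below. At negative depth the caps are empty. The indicator of $B(z,\epsilon)\cap\Omega$ is likewise uniformly continuous in $L^1(\Omega)$, with volume bounded below. By counting, the two neighborhoods agree up to a fraction $o(1)$.
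\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:nbhd}]
Let $\rho(v)$ be the distance from $v$ to its $k$-th nearest point. All these radii are $O(R)$, so vertices near $\partial\Omega$ have no effect on those considered here. For inliers $x$ and outliers $z$,
\begin{equation}\label{eq:radii}
\rho(x)=(1+o(1))r,\qquad\rho(z)=(h(z)+o(1))R .
\end{equation}
The first estimate holds because a ball of radius $2r$ contains $o(k)$ outliers. For the second, a ball about $z$ contains no inlier before its radius reaches $H(z)$, and it contains more than $k$ inliers at radius $H(z)+2r$. It first contains $k$ outliers at radius $(1+o(1))R$. This proves (iii), the second claim of (i), and the first claim of (ii).

Let $H(z)\le2R$. Of the $k$ points nearest to $z$, $(q+o(1))k$ are outliers, and the rest are inliers. By \eqref{eq:reach}, the set $\M\cap B(z,\rho(z))$, if nonempty, lies between the intersections of $\M$ with two balls about $\pi(z)$ whose radii have ratio $1+O(R)$. Counting inliers shows that these radii are $((1-q)^{1/d}+o(1))r$. An inlier may also have $z$ among its own $k$ nearest points. In that case $q=o(1)$, and by \eqref{eq:reach} the inlier is within $(1+o(1))r$ of $\pi(z)$. This proves (ii).

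Finally, by (ii), the outlier neighbors of an inlier $x$ have height at most $2R$ and project within $2r$ of $x$. After magnification by $1/R$, they lie within $o(1)$ of a compact subset of the normal space at $x$. That set is null, so they number $o(k)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:occur}]
Extend $\nu$ to a smooth unit normal field near $x$, and let $\gamma\to0$ slowly. In a small fixed neighborhood of $x$, choose at least of order $r^{-d}$ disjoint geodesic balls of radius $\gamma r$. Over each ball, form $J$ cells. The $i$-th consists of the points that project into the ball, have normal direction within $\gamma$ of $\nu$, and have height within $\gamma R$ of $h_iR$. The cells are disjoint, and each has an expected outlier count of order
\[n(\gamma r)^d(\gamma R)^{D-d}\asymp\gamma^Dmr^d .\]

We may couple the outliers so that w.h.p.\ they contain a uniform Poisson process of total mean $n/2$. For that process the cells are independent. The probability that no ball has all its cells occupied is therefore at most
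\[\exp\big(-c\,r^{-d}\min\{1,\gamma^Dmr^d\}^J\big).\]
Since $r\to0$ and $m^Jr^{d(J-1)}\to\infty$, this tends to zero if $\gamma$ decays slowly enough.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:rung}]
Adjacency follows from Lemma~\ref{lem:nbhd}. We first give transport plans between the limiting measures, and then pass back to the graph.

\emph{The first edge.} The measure at $x$ has density $1$ on the unit $d$-ball. Leave mass $f_1$ in place on $P_1$. The rest, of mass $1-f_1$, goes to $U_1$. From $P_1$ this costs $2$, through $z_1$. The mass $q_1$ outside $P_1$ costs at most $3$. The total is at most $2(1-f_1)+q_1$.

\emph{Sliding $U_1$ into $U_2$.} We construct a volume-preserving injection $U_1\to U_2$ that fixes $U_1\cap U_2$ and has total hop cost at most $\iota$. In particular, this shows that $|U_1\cap U_2|\ge g_1-\iota$.

Put $\delta=h_2-h_1<1$. Fix a vertical line meeting $U_1$, and let $L=(1-\|\xi\|^2-\|\zeta\|^2)^{1/2}$. If the line meets $B(e_h,h)$, then $\|\xi\|\le h$, so both sets in \eqref{eq:U} contain its point with $y=h$. It follows that the line meets $U_i$ in an interval $I_i=[y_i,h_i+L]$, with $y_i\ge0$. Since $U_h-e_h$ increases, $I_1+\delta\subset I_2$.

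Let $\ell$ be the length of $I_1$. The interval $I_1\setminus I_2$ has length at most $\min\{\ell,\delta\}$. Shift it upward by $\max\{\ell,\delta\}$. Up to endpoints, it lands in $I_2\setminus I_1$. By Lemma~\ref{lem:nbhd}(iii), an upward move by less than $1$ from a point with $y>0$ is one hop, because the destination's height exceeds the length of the move. So if $\ell<1$, this line costs at most $\min\{\ell,\delta\}$.

If $1\le\ell<2$, the move takes two hops, through its midpoint. In this case we claim that $I_1\setminus I_2$ has length at most $\delta/2$. Indeed $L\ge1/2$, so $h_2-L\le h_2/2$, and the unit ball does not cut off the bottom of $I_2$. Thus $y_2$ is the smaller of $(\|\xi\|^2+h_2^2)/(2h_2)$ and the bottom of $B(e_{h_2},h_2)$ on the line, if there is one. Between $h_1$ and $h_2$, the first quantity rises by at most $\delta/2$. The second does not rise, since $B(e_{h_1},h_1)\subset B(e_{h_2},h_2)$. Hence $y_2\le y_1+\delta/2$, and the line again costs at most $\delta=\min\{\ell,\delta\}$.

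Integrating over lines bounds the total cost by both $g_1$ and $c_D\delta$. It is also at most $2|U_1\setminus U_2|$.

\emph{The second edge, when $T_2\le T_1$.} Leave the mass on $P_2$ in place, and slide all the mass on $U_1$. What remains is the shell $P_1\setminus P_2$, of mass $(q_2-q_1)/T_1$. On $P_2$ and on $U_1\cap U_2$, the target still lacks density $1/T_2-1/T_1$. Split the shell's mass proportionally among the remaining targets. Moving radially to $P_2$ costs $1$. Moving to $U_1\cap U_2$ costs $2$, through $z_1$. Everything else costs at most $3$. The total is at most
\[\frac{\iota+3(q_2-q_1)}{T_1}-(2\alpha+g_1-\iota)\Big(\frac1{T_2}-\frac1{T_1}\Big)=\Phi(h_1,h_2).\]

\emph{The second edge, when $T_2>T_1$.} Leave density $1/T_2$ on $P_2$, and slide density $1/T_2$ from $U_1$. The unfilled target has mass $(g_2-g_1)/T_2$ and lies in $U_2$. The surplus on $P_2$ reaches it at cost $2$, through $z_2$. The total is at most
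\[\frac{\iota+3(g_2-g_1)}{T_2}-\alpha\Big(\frac1{T_1}-\frac1{T_2}\Big)=\Phi(h_1,h_2).\]

\emph{Passing to the graph.} Cancel the mass common to the two discrete measures. By Lemma~\ref{lem:nbhd}, the magnified remainders converge weakly, on $\R^d\sqcup\R^D$, to the positive and negative parts of the difference of the limiting measures. These are exactly the masses that our plans move. So the remainders have couplings that converge weakly to the moving part of our plans.

For almost every pair used by a plan, the stated hop bound is either the trivial bound $3$ or follows from strict inequalities in Lemma~\ref{lem:nbhd}. For two-hop slides we also use that outliers are $o(R)$-dense. The bound thus holds for all vertices near that pair once $N$ is large. Costs are at most $3$, so the upper limit of the discrete costs is at most the cost of the plan.

If $h_2=1$, then $z_2$ has $o(k)$ inlier neighbors, and their location is irrelevant.
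\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:two}]
We first bound $\iota$ in two ways that do not involve the dimensions, and then treat three cases. Put
\[\psi(q)=\sqrt{\log(1/q)},\qquad\Gamma(q)=\frac{2+q}3-\frac16\log\frac1q,\qquad F(q)=\frac{(1-q)^2}{1+q}.\]
We have $c_2=2/\pi$, $c_3=3/4$ and $c_{D+2}=c_D(D+2)/(D+1)$. Induction from $D=3,4$ gives $c_D\le\sqrt{3D}/4$ for $D\ge3$.

\emph{Step 1: a nested family.} Let
\[U'_h=\big\{v:\|v-e_h\|\le\min\{1,\max\{h,y\}\}\big\}\subset U_h .\]
Equality holds if $D=d+1$. We check that every $v\in U'_{h_1}$ lies in $U'_{h_2}$. If $y\le h_1$, then $v\in B(e_{h_1},h_1)\subset B(e_{h_2},h_2)$. If $h_1<y\le h_2$, then $\|v-e_{h_2}\|^2\le y^2+(h_2-y)^2\le h_2^2$. If $y>h_2$, then $v$ is closer to $e_{h_2}$ than to $e_{h_1}$.

A ray from $e_h$ whose direction has vertical component $u$ stays in $U'_h$ for length $h$ if $u\le0$, and for length $\min\{1,h/(1-u)\}$ if $u>0$. For a uniform direction, $u$ has density $\varrho(u)=\frac{D-1}Dc_D(1-u^2)^{(D-3)/2}$. Therefore
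\[|U'_h|=\frac{1+q}2-\int_0^{1-h}\big(1-q(1-u)^{-D}\big)\varrho(u)\,du .\]
For $0\le u<1$ and all $D\ge2$, we have $(1-u)\varrho(u)/D\le(D-1)c_D/D^2\le1/6$. Substituting $1-u=e^{-s/D}$ bounds the integral by $\frac16\int_0^{\log(1/q)}(1-qe^s)\,ds$. This gives $|U'_h|\ge\Gamma(q)$. Since $U'_{h_1}\subset U_1\cap U_2$,
\begin{equation}\label{eq:i1}
\iota\le2\big(g_1-\Gamma(q_1)\big).
\end{equation}

\emph{Step 2: a bound on sliding.} For $D\ge3$, the inequality $e^{-s/D}/\sqrt D\le(2es)^{-1/2}$ gives
\begin{equation}\label{eq:i2}
\iota\le\frac{c_D}D\int_{\log(1/q_2)}^{\log(1/q_1)}e^{-s/D}\,ds\le\frac38\big(\psi(q_1)-\psi(q_2)\big),
\end{equation}
because $\frac{\sqrt3}4\sqrt{2/e}<\frac38$. For $D=2$ we have $\iota=0$ by Step 1, so the final bound still holds.

\emph{Step 3: choosing the heights.} Let $h_1$ solve $g=F(q)$. Since $g\ge q$, we have $q_1\le1/3$. Also
\[T_1=\frac{2(1-q_1)}{1+q_1},\qquad f_1=\frac{1+q_1}2,\qquad 2(1-f_1)+q_1=1 .\]
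In Cases I and II below, let $h_2$ solve $g=2(1-q)$. Then $3f_2=1$, $T_2=3\alpha$ and $1/3\le\alpha\le1/2$. In particular, $h_2>h_1$.

Decreasing $h_1$ slightly makes the first required inequality strict, and increasing $h_2$ slightly gives $3f_2<1$. By continuity, it thus suffices in these cases to prove $\Phi(h_1,h_2)<1$. Substitution shows that this is equivalent to
\begin{align*}
\iota&<\Theta_1:=g_1+3\alpha^2/T_1-\alpha(1+3q_1)&&\text{if }T_2\le T_1,\\
\iota&<\Theta_2:=3g_1+3\alpha^2/T_1-4\alpha&&\text{if }T_2>T_1 .
\end{align*}
Minimizing over $\alpha$ gives
\begin{equation}\label{eq:th1}
\Theta_1\ge g_1-\frac{(1-q_1)(1+3q_1)^2}{6(1+q_1)} .
\end{equation}
The subtracted term increases on $[0,1/3]$. It is below $0.28$ at $q_1=0.19$, and it equals $1/3$ at $q_1=1/3$. We also note that $F$ is convex and decreasing, with $0.5513<F(0.19)<0.5514$ and $-1.83<F'(0.19)<-1.82$.

\emph{Case I: $0.19\le q_1\le1/3$.} We use \eqref{eq:i1}. The function $\Gamma$ is increasing, and $\Gamma(0.19)>0.4532$. By \eqref{eq:th1},
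\[\Theta_1-\iota\ge2\Gamma(q_1)-F(q_1)-\tfrac13>0.02 .\]
Since $\Theta_2$ decreases in $\alpha$ on $[1/3,1/2]$,
\[\Theta_2-\iota\ge F(q_1)+2\Gamma(q_1)+\frac{3(1+q_1)}{8(1-q_1)}-2 .\]
On this range, the right side has derivative at least $-1.83+\frac53+1.14>0$. At $q_1=0.19$ it exceeds $0.5513+0.9064+0.5509-2>0$.

\emph{Case II: $0.01\le q_1<0.19$.} We use \eqref{eq:i2}, with $\psi(q_2)\ge\psi(2/3)>0.636$. By \eqref{eq:th1} and the convexity of $F$,
\[\Theta_1-\iota\ge0.55+1.8(0.19-q_1)-0.28-\tfrac38\big(\psi(q_1)-0.636\big).\]
The function $\psi$ is convex on $(0,e^{-1/2})$, so the right side is concave. As $\psi(0.01)<2.146$ and $\psi(0.19)<1.289$, it exceeds $0.02$ at both endpoints, and hence throughout.

If $T_2>T_1$, then $T_1<3/2$, so $q_1>1/7$. In that case $\Theta_2-\iota\ge\Psi(q_1,\alpha)$, where
\[\Psi(q,\alpha)=3F(q)+\frac{3\alpha^2(1+q)}{2(1-q)}-4\alpha-\tfrac38\big(\psi(q)-\psi(1-\alpha)\big).\]
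On $[1/7,0.19]\times[1/3,1/2]$ we have
\[\partial_q\Psi\le-5.4+1.15+0.95<0,\qquad\partial_\alpha\Psi\le3-4+0.6<0 .\]
Therefore $\Psi\ge\Psi(0.19,1/2)>0.204-\frac38(1.289-0.832)>0$.

\emph{Case III: $q_1<0.01$.} Now $g_1>0.97$ and $T_1>1.96$. We first show that $D\ge10$. By \eqref{eq:U}, the set $U_h\setminus B(e_h,h)$ lies in $\{y\ge h/2\}$, so $g_1\le q_1+\frac12+c_Dh_1/2$. If $D\le9$, then $h_1<0.6$ and $c_D<1.3$. This gives $g_1<0.9$, a contradiction.

Choose $q_2=2/5$. Then $\alpha=0.6$, $g_2>0.97$ and $T_2\le1.6<T_1\le2$. Using $\iota\le g_1$,
\[\Phi(h_1,h_2)\le2.01-\frac{0.6}2-\frac{1.2}{1.6}=0.96 .\]
Using $1-h_2\le\log(5/2)/D$,
\[\Phi(h_2,1)\le1+2f_2-g_2+c_D(1-h_2)\le1+\frac{1.2}{1.57}-0.97+\frac{\sqrt3\,\log(5/2)}{4\sqrt{10}}<0.93 .\]
Decreasing $h_1$ slightly completes the proof.
\end{proof}

\end{document}
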